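# A Short Proof of the Semidefinite Formulation of Optimal Designs for Steady-state Kalman Filters

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the allocation of resources to finitely many sensors that observe a discrete-time linear process. Sagnol and Harman showed that, when a criterion of the steady-state information matrix is maximized, the Riccati equation can be replaced by a linear matrix inequality. We give a short proof of their theorem. As in their work, the process is controllable from its noise, the set of designs is compact and contains a detectable design, and the criterion is nonnegative, continuous, isotonic, and zero exactly on singular matrices. The proof sums a scalar inequality along paths of the process and quotes no result on Riccati equations.

## 1 Introduction

Let a state $x_t\in\mathbb R^n$ and the readings of $s$ sensors follow the model

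$$x_t=Fx_{t-1}+L\nu_t,\qquad y_t^{(i)}=H_ix_t+v_t^{(i)}\quad(i=1,\dots,s),\tag{1}$$

with independent noises $\nu_t\sim\mathcal N(0,I_\ell)$ and $v_t^{(i)}\sim\mathcal N(0,\mu_i(w_i)^{-1}I)$. Here $w_i\ge0$ is the resource given to sensor $i$, which is switched off if $w_i=0$. Each $\mu_i$ is a continuous, concave, nondecreasing map of $\mathbb R_+$ onto itself, with $\mu_i(0)=0$. The *design* $w=(w_1,\dots,w_s)$ ranges over a compact set $\mathcal W\subset\mathbb R_+^s$.

The steady-state information matrix $M_\infty(w)$ of the Kalman filter, when it exists, is the positive definite solution of the Riccati equation

$$X=\mathcal R_w(X):=(FX^{-1}F^T+LL^T)^{-1}+M(w),\qquad M(w):=\sum_{i=1}^s\mu_i(w_i)H_i^TH_i.\tag{2}$$

The goal is to maximize a criterion $\Phi(M_\infty(w))$. Under the assumptions recalled in Section 2, Sagnol and Harman [10, Theorem 3.5] proved that (2) can be replaced in this problem by a linear matrix inequality (LMI). This note gives a simpler proof of their whole statement (Theorem 3.5 below).

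The LMI says that, along a path of the process, the quantity $x^TXx$ grows by at most a certain cost. Paths issued from the origin then bound the feasible set. Mixing with such a path shows that a positive value of $x^TXx$ must strictly decrease along $n$ steps of zero cost (Lemma 3.3). This one fact gives both the detectability of an optimal design and the maximality of $M_\infty(w)$.

**Related Work** The only earlier proof of the theorem that we know is that of [10]. It derives the LMI by a congruence with an explicitly inverted block matrix. It obtains boundedness from pole placement and a vectorized Lyapunov equation, and maximality from directional derivatives and a sequence of line searches. Existence, uniqueness and detectability are imported from the theory of the covariance Riccati equation, through a bijection between solution sets. The arguments of Section 3 use none of these tools. A stabilizing gain and a Lyapunov series appear only in the Appendix, which reproves the existence of $M_\infty(w)$. A continuous-time relative of the program is studied in [6].

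Several ideas used here are classical. Reading an LMI as a dissipation inequality, and bounding its solutions by the cost of reaching a state, are due to Willems [12, 13]. Formula (6) is the least-squares interpretation of the Kalman filter, see [3]. The maximality of Riccati solutions is known in many forms, see [9] and [3, Appendix E]. Comparison through an extremal ratio goes back to Krasnosel'skii [5]. Related cone methods are applied to Riccati maps in [1, 7, 14], in the last case under observability. Monotone Riccati iteration is standard, see e.g. [11], and we start it from the usual Lyapunov function of a detectable system, cf. [4]. Our contribution is the reduction of the theorem to Lemma 3.3, which we have not found in the literature.

**Notation** We write $\mathbb S_n$, $\mathbb S_n^+$ and $\mathbb S_n^{++}$ for the symmetric, positive semidefinite and positive definite matrices of order $n$, and $\preceq$ for the Löwner ordering. The norm $\|\cdot\|$ is Euclidean, and $A[x]:=x^TAx$.

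## 2 The design problem and its steady state

Let $H_w$ be the matrix that stacks those $H_i$ for which $w_i>0$. The hypotheses on $\mu_i$ force $\mu_i(t)>0$ for $t>0$, so $H_w$ and $M(w)$ have the same kernel. A design is called *detectable* if the pair $(F,H_w)$ is detectable. This therefore means that

$$\zeta\in\mathbb C^n\setminus\{0\},\quad F\zeta=\lambda\zeta,\quad M(w)\zeta=0\quad\Longrightarrow\quad|\lambda|<1.\tag{3}$$

The following assumptions hold throughout.

- **A1.** $(F,L)$ is controllable: $\operatorname{rank}[L,FL,\dots,F^{n-1}L]=n$.
- **A2.** The set $\mathcal W^+$ of detectable designs in $\mathcal W$ is not empty.
- **A3.** $\Phi:\mathbb S_n^+\to\mathbb R_+$ is continuous, is isotonic ($A\preceq B\Rightarrow\Phi(A)\le\Phi(B)$), and vanishes exactly on the singular matrices.

We call $\Phi$ *strictly isotonic* if $\Phi(A)<\Phi(B)$ whenever $0\prec A\preceq B$ and $A\ne B$. These hypotheses are slightly weaker than those of [10], where $\Phi$ is also concave and strict isotonicity is stated without the restriction $A\succ0$.

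The range of $[F,L]$ contains that of every $F^kL$, so $[F,L]$ has full row rank by A1. Hence $\mathcal R_w$ is a well-defined continuous map of $\mathbb S_n^{++}$ into itself.

**Lemma 2.1.** *For every $w\in\mathcal W^+$, Equation (2) has exactly one positive definite solution $M_\infty(w)$.*

This classical fact is proved in the Appendix. It gives a meaning to the *steady-state optimal design problem*

$$\max\{\Phi(M_\infty(w)):\ w\in\mathcal W^+\}.\tag{4}$$

## 3 Exactness of the semidefinite formulation

For $w\in\mathcal W$, let $\mathcal X(w)$ be the set of all $X\succeq0$ such that

$$\mathcal L(X,U):=\begin{pmatrix}X-F^TUF&F^TUL\\ L^TUF&I_\ell-L^TUL\end{pmatrix}\succeq0\qquad\text{for }U=X-M(w).$$

We first express the LMI and the Riccati map through the same scalar quantity. The verification is given at the end of this section.

**Proposition 3.1.** *Let $w\in\mathcal W$.*

*(i) A matrix $X\succeq0$ belongs to $\mathcal X(w)$ if and only if*

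$$X[z]\le X[x]+\|\nu\|^2+M(w)[z]\qquad\text{whenever }z=Fx+L\nu.\tag{5}$$

*(ii) For $X\succ0$ and $z\in\mathbb R^n$,*

$$\mathcal R_w(X)[z]=\min_{x,\nu}\big\{X[x]+\|\nu\|^2+M(w)[z]:\ z=Fx+L\nu\big\}.\tag{6}$$

*(iii) The map $\mathcal R_w$ preserves $\preceq$, and $X\succ0$ belongs to $\mathcal X(w)$ if and only if $X\preceq\mathcal R_w(X)$.*

A *path* from $x_0$ to $x_n$ is a sequence $p=(x_0,\nu_1,x_1,\dots,\nu_n,x_n)$ of real vectors with $x_t=Fx_{t-1}+L\nu_t$ for $t=1,\dots,n$. Its *cost* is

$$c_w(p):=\sum_{t=1}^n\big(\|\nu_t\|^2+M(w)[x_t]\big)\ \ge 0.$$

Paths form a vector space, and A1 says that there is a path from $0$ to every point. Summing (5) along a path $p$ from $x$ to $z$ gives

$$X[z]\le X[x]+c_w(p)\qquad\text{for all }X\in\mathcal X(w).\tag{7}$$

Boundedness follows at once:

**Proposition 3.2.** *The union of the sets $\mathcal X(w)$, $w\in\mathcal W$, is bounded.*

*Proof.* Fix a path $q_j$ from $0$ to the $j$th unit vector. By (7), every $X\in\mathcal X(w)$ satisfies $X_{jj}\le c_w(q_j)$, and the right-hand side is continuous in $w$ on the compact set $\mathcal W$. Since $X\succeq0$, a bound on its diagonal bounds all its entries. ∎

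The next lemma is the key step.

**Lemma 3.3.** *Let $X\in\mathcal X(w)$, and let $p$ be a path from $x$ to $z$ with $c_w(p)=0$. Then $X[z]\le X[x]$, and the inequality is strict if $X[x]>0$.*

*Proof.* Let $q$ be a path from $0$ to $z$. The path $(1-\varepsilon)p+\varepsilon q$ leads from $(1-\varepsilon)x$ to $z$. Its cost is $\varepsilon^2c_w(q)$, because $\nu_t=0$ and $M(w)x_t=0$ along $p$ for $t=1,\dots,n$. By (7),

$$X[z]\le(1-\varepsilon)^2X[x]+\varepsilon^2c_w(q)\qquad\text{for all }\varepsilon\in\mathbb R.$$

At $\varepsilon=0$ the right-hand side has value $X[x]$ and slope $-2X[x]$. ∎

We draw two consequences.

**Corollary 3.4.** *Let $w\in\mathcal W$ and $X\in\mathcal X(w)$.*

*(i) If $X\succ0$, then $w$ is detectable.*

*(ii) If $Y\succ0$ and $\mathcal R_w(Y)=Y$, then $X\preceq Y$.*

*Proof.* (i) Let $\zeta$ and $\lambda$ satisfy the left-hand side of (3). The real and imaginary parts of $x_t=\lambda^t\zeta$, with $\nu_t=0$, are two paths of zero cost, and at least one of them starts at a nonzero point. Apply Lemma 3.3 to both and add. Since $X[\operatorname{Re}\xi]+X[\operatorname{Im}\xi]=\bar\xi^TX\xi$ for all $\xi\in\mathbb C^n$, we obtain

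$$|\lambda|^{2n}\,\bar\zeta^TX\zeta<\bar\zeta^TX\zeta,$$

so $|\lambda|<1$.

(ii) Let $z\ne0$ maximize the ratio $X[z]/Y[z]$, and suppose that the maximum $\theta$ exceeds $1$. Going backwards from $z$, choose $n$ times in succession a minimizer in Formula (6) for $\mathcal R_w(Y)=Y$. This produces a path $p$ from some $x$ to $z$ with $Y[z]=Y[x]+c_w(p)$. By (7) and $X\preceq\theta Y$,

$$\theta Y[x]+\theta c_w(p)\ =\ X[z]\ \le\ X[x]+c_w(p)\ \le\ \theta Y[x]+c_w(p).$$

As $\theta>1$, this forces $c_w(p)=0$, and then $X[x]=X[z]=\theta Y[z]>0$. This contradicts Lemma 3.3. Hence $\theta\le1$, that is, $X\preceq Y$. ∎

We can now prove the main result.

**Theorem 3.5** (Sagnol and Harman [10]). *Under A1–A3, the problem*

$$\begin{aligned}\max_{w\in\mathbb R^s,\ X,U\in\mathbb S_n}\quad&\Phi(X)\\ \text{s.t.}\quad&\mathcal L(X,U)\succeq0,\quad X=U+M(w),\quad X\succeq0,\quad w\in\mathcal W\end{aligned}\tag{8}$$

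*attains its maximum. For every maximizer $(w^*,X^*,U^*)$, the design $w^*$ is detectable and solves Problem (4), and $\Phi(X^*)=\Phi(M_\infty(w^*))$. If $\Phi$ is strictly isotonic, then $X^*=M_\infty(w^*)$.*

*Proof.* The feasible triples are those of the form $(w,X,X-M(w))$ with $w\in\mathcal W$ and $X\in\mathcal X(w)$. By Proposition 3.1(iii), we have $M_\infty(w)\in\mathcal X(w)$ for every $w\in\mathcal W^+$.

1. The feasible set is nonempty by A2. It is closed because $\mathcal W$ is compact and the $\mu_i$ are continuous, and it is bounded by Proposition 3.2. So the continuous function $\Phi$ attains its maximum. Let $(w^*,X^*,U^*)$ be any maximizer.

2. Taking some $w\in\mathcal W^+$, we get $\Phi(X^*)\ge\Phi(M_\infty(w))>0$, so $X^*\succ0$ by A3. Corollary 3.4(i) gives $w^*\in\mathcal W^+$, and Corollary 3.4(ii) then gives $X^*\preceq M_\infty(w^*)$.

3. Consequently,
$$\Phi(M_\infty(w))\le\Phi(X^*)\le\Phi(M_\infty(w^*))\qquad\text{for all }w\in\mathcal W^+,$$
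so $w^*$ solves (4). The choice $w=w^*$ shows that $\Phi(X^*)=\Phi(M_\infty(w^*))$. Since $0\prec X^*\preceq M_\infty(w^*)$, the two matrices are equal if $\Phi$ is strictly isotonic. ∎

**Remark 3.6.** Inequality (5) only becomes weaker when $M(w)$ increases. So the feasible pairs $(w,X)$ do not change if each $\mu_i(w_i)$ in (8) is replaced by a new variable $u_i$ with $0\le u_i\le\mu_i(w_i)$. This turns (8) into a semidefinite program whenever $\mathcal W$ and the hypographs of $\Phi$ and of the $\mu_i$ are semidefinite representable, cf. [10, Remark 3.6]. See [8] for the usual criteria.

**Proof of Proposition 3.1** (i) The quadratic form of $\mathcal L(X,U)$ at the vector $(x,-\nu)$ equals $X[x]+\|\nu\|^2-U[Fx+L\nu]$. Substitute $U=X-M(w)$.

(ii) Put $G=[F,L]$, $D=\operatorname{diag}(X,I_\ell)$ and $P=GD^{-1}G^T=FX^{-1}F^T+LL^T\succ0$. The vector $a=D^{-1}G^TP^{-1}z$ satisfies $Ga=z$, so the pairs $(x,\nu)$ in (6) are the vectors $a+h$ with $Gh=0$. For such $h$ we have $h^TDa=0$, and hence

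$$X[x]+\|\nu\|^2=D[a+h]=P^{-1}[z]+D[h].$$

The minimum is $P^{-1}[z]$, attained at $h=0$. Adding $M(w)[z]$ gives (6).

(iii) The right-hand side of (6) is nondecreasing in $X$. By (6), condition (5) states that $X[z]\le\mathcal R_w(X)[z]$ for all $z$. ∎

## A Appendix: Proof of Lemma 2.1

Statements 3.1–3.4 were proved without Lemma 2.1, so we may use them here. We also use the Hautus criterion [2], [3, Appendix C]: *if $F$ and $C$ are real matrices and no eigenvector of $F$ with eigenvalue of modulus at least $1$ lies in $\ker C$, then $F-KC$ has spectral radius less than $1$ for some real matrix $K$.*

Let $w\in\mathcal W^+$. Two positive definite solutions of (2) both lie in $\mathcal X(w)$, so each dominates the other by Corollary 3.4(ii). This proves uniqueness.

For existence, we first find a positive definite element of $\mathcal X(w)$. Put $C=M(w)^{1/2}$. By (3), there is a $K$ such that $A=F-KC$ has spectral radius less than $1$. Then $S=\sum_{k\ge0}(A^k)^TA^k\succ0$ satisfies $S[Ax]=S[x]-\|x\|^2$. Write $z=Fx+L\nu$ as $z=Ax+Bu$, with $B=[K,L]$ and $u=(Cx,\nu)$. For some $\gamma>0$ independent of $x$ and $\nu$,

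$$\begin{aligned}S[z]&=S[x]-\|x\|^2+2x^TA^TSBu+S[Bu]\\&\le S[x]+\|A^TSBu\|^2+S[Bu]\\&\le S[x]+\gamma\|u\|^2.\end{aligned}$$

Since $\|u\|^2=M(w)[x]+\|\nu\|^2$, the matrix $X_0=S/\gamma+M(w)\succ0$ satisfies (5).

Now set $X_{k+1}=\mathcal R_w(X_k)$. By Proposition 3.1(iii) and induction, $X_k\preceq X_{k+1}$ and $X_k\in\mathcal X(w)$ for all $k$. This nondecreasing sequence is bounded by Proposition 3.2, so it converges to some $Y\succeq X_0\succ0$. By continuity, $\mathcal R_w(Y)=Y$. ∎
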